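\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\m}{\mathfrak m}
\newcommand{\n}{\mathfrak n}
\newcommand{\bx}{\mathbf x}
\newcommand{\bo}{\mathbf o}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ack}{Ack}

\title{Realizability of the dual Drazin generalized inverse with several
dual units: an Ackermann lower bound from index three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a dual matrix $A+\epsilon_1B_1+\cdots+\epsilon_mB_m$ with $\Ind(A)=k$
realizable if it is the first-order part of a real analytic matrix function
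of index at most $k$ whose Drazin inverse is analytic. Its dual Drazin
generalized inverse (DDGI) then exists and records the derivatives of that
Drazin inverse. We study how far the known rank test for the existence of
the DDGI can be extended to a test for realizability. For index one the two
properties coincide. For index two it is enough to solve the defining
equations to second order. For each fixed index $k\ge3$, with the size and
the number of dual units unrestricted, we reduce arbitrary polynomial
systems with rational coefficients over real power series rings to the
realizability of a single dual matrix. In this range, realizability of
rational dual matrices is decidable but not primitive recursive, and no
primitive recursive function of the size and the number of units bounds the
order that has to be examined.
\end{abstract}

\section{Introduction}

Adjoining to the real numbers a nonzero element $\epsilon$ of square zero
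gives the dual numbers, which go back to Clifford and have long been used in
kinematics. A dual matrix $A+\epsilon B$ stores the value and the derivative
of a matrix that depends on one parameter. For $m$ parameters one takes $m$
dual units with $\epsilon_i\epsilon_j=0$ for all $i,j$. Below, a
\emph{dual matrix} is an expression
\[
 \widehat A=A+\epsilon_1B_1+\cdots+\epsilon_mB_m,
 \qquad A,B_1,\dots,B_m\in\R^{n\times n},
\]
and $A$ is its real part.

Generalized inverses of dual matrices need not exist. Udwadia \emph{et al.}\
\cite{UPF} showed this for the Moore--Penrose inverse, and Zhong and Zhang
\cite{ZZ1} characterized the existence of the dual group inverse. The
\emph{dual Drazin generalized inverse} (DDGI) was studied by Kumar and
Shekhar \cite{KS} and by Zhong and Zhang \cite{ZZ2}. With $k=\Ind(A)$, it is
the solution $X$, for $M=\widehat A$, of
\begin{equation}\label{drazin}
 M^kXM=M^k,\qquad XMX=X,\qquad MX=XM.
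\end{equation}
Throughout, the word \emph{index} applied to a dual matrix refers to its real
part. Existence is settled by the following test.

\begin{theorem}[{\cite[Theorem 3.3]{KS}}]\label{test}
Let $\Ind(A)=k$ and $D=\sum_{i=0}^{k-1}A^iBA^{k-1-i}$. Then $A+\epsilon B$
has a DDGI if and only if
\[
 \rank\begin{bmatrix}D&A^k\\A^k&0\end{bmatrix}=2\rank(A^k).
\]
\end{theorem}

The equations for different dual parts do not interact. Hence $\widehat A$
has a DDGI exactly when each $A+\epsilon B_j$ passes this test. Later work
includes a weak inverse that always exists \cite{WLJL} and formulas for
dual-weighted digraphs \cite{ZZLH}.

These results concern first-order equations. They leave open whether the
dual matrix comes from an actual family of matrices satisfying
\eqref{drazin}, so that the DDGI gives the derivatives of the Drazin inverse
along that family. We call this property realizability. By Artin's theorem
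\cite{Ar} it is decided at some finite order, and this order is computable
\cite{BDLD,La}. Rond \cite{Ro1} proved a quadratic lower bound in Artin's
theorem for a fixed equation and growing precision; see also \cite{Ro2}. In
our problem the equations must be \eqref{drazin}, and only first derivatives
may be prescribed.

Although Theorem \ref{test} has the same form for every index, realizability
changes abruptly at index three. It is decided at first order for index one
and at second order for index two. For every fixed index $k\ge3$ it is as
hard as solving arbitrary polynomial equations in power series, up to a
primitive recursive reduction. This universality theorem is our main result.
We deduce that no primitive recursive test for realizability exists for such
$k$. Both $n$ and $m$ grow in the examples, and we claim no such lower bound
for a fixed number of dual units.

Several ideas in the proof are borrowed. Encoding equations by points and
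lines is von Staudt's method, as used by Mn\"ev \cite{Mn} and Vakil
\cite{Va}. We pass to nilpotent matrices through Eisenbud's matrix
factorizations \cite{Ei1}, and Lemma \ref{cycles} adapts a standard
computation with Koszul factorizations \cite{Dy}. Removing deformations of
negative degree and then keeping the homogeneous part is in the spirit of
Jelisiejew \cite{Je}. The use of a functional equation to detect an integer,
in Lemma \ref{iteration}, has a precedent in Denef and Lipshitz \cite{DL}.

Section \ref{prelim} lists the results that we quote. Section \ref{low}
defines realizability and treats indices one and two. Section \ref{univ}
proves the universality theorem, and Section \ref{lower} derives the lower
bounds.

\section{Preliminaries}\label{prelim}

Let $R=\R[[\epsilon_1,\dots,\epsilon_m]]$, with maximal ideal $\m$. Dual
matrices are matrices over $R/\m^2$. The \emph{initial form} of a nonzero
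series is its lowest nonzero homogeneous part. We write $J_k$ for the
nilpotent Jordan block of size $k$.

The first result is the effective form of Artin's theorem.

\begin{theorem}[\cite{Ar,BDLD,La}]\label{artin}
Consider polynomial equations with coefficients in
$\R[\epsilon_1,\dots,\epsilon_m]$. There is an integer $N$, computable from
$m$, the number of unknowns and the total degree, such that every solution
modulo $\m^{N+1}$ is congruent modulo $\m^2$ to an exact solution in
convergent power series.
\end{theorem}

We also need the exactness of Koszul complexes.

\begin{theorem}[{\cite[Chapter 17]{Ei2}}]\label{koszul}
Let $S$ be a power series ring over $\R$, let $E$ and $E'$ be sets of its
variables, and let $K$ be the Koszul complex on $E$.
\begin{enumerate}
\item[(i)] $K$ is a free resolution of $S/(E)$.
\item[(ii)] $\operatorname{Hom}_S(K,S/(E'))$ is exact in degrees less than
$|E\setminus E'|$.
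\end{enumerate}
\end{theorem}

The differentials of these complexes have linear entries. So a boundary whose
coefficients have order at least two is the boundary of an element whose
coefficients have order at least one.

Finally, an ideal of $R$ generated by series in $\m$ with independent linear
parts is prime. By Nakayama's lemma, it is generated by any family of its
elements having the same linear parts up to sign.

\section{Realizable dual matrices}\label{low}

This section sets up the problem and solves it for small index.

\begin{definition}
Let $\widehat A$ be a dual matrix of index $k$, and let $N\ge1$. We say that
$\widehat A$ \textbf{extends to order $N$} if there are matrices $M,X$ over
$R$ with $M\equiv\widehat A\pmod{\m^2}$ that satisfy \eqref{drazin} modulo
$\m^{N+1}$. It is \textbf{realizable} if $M$ and $X$ can be chosen convergent
and satisfying \eqref{drazin} exactly.
\end{definition}

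Extending to order one means having a DDGI. Realizability means that
$\widehat A$ is the first-order part of an analytic matrix function $M$ such
that, near the origin, $\Ind(M)\le k$ and $M^D$ is analytic. By Theorem
\ref{artin}, a dual matrix is realizable if and only if it extends to every
order.

\begin{lemma}\label{split}
The following hold over $R$ and over $R/\m^{N+1}$.
\begin{enumerate}
\item[(i)] The equations \eqref{drazin} have a solution $X$ if and only if
$M$ is similar to $C\oplus W$, with $C$ invertible and $W^k=0$.
\item[(ii)] If $W^k=0$ and $W^{k-1}v\not\equiv0\pmod\m$, then
$v,Wv,\dots,W^{k-1}v$ is a basis of a submodule that has a free
$W$-invariant complement.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The idempotent $MX$ commutes with $M$ and $X$. Its image and kernel are
free because the ring is local. On the image $X$ inverts $M$, and on the
kernel $M^k=0$. For the converse take $X=C^{-1}\oplus0$.

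(ii) Choose a functional $f$ such that $fW^{k-1}v$ is a unit. The matrix
$(fW^{i+j}v)_{0\le i,j<k}$ is anti-triangular with units on the
anti-diagonal. It is therefore invertible, and $\bigcap_i\ker(fW^i)$ is the
required complement.
\end{proof}

From index two onwards, existence of the DDGI does not imply realizability.

\begin{example}\label{trace}
Let $k\ge2$ and $\widehat A=J_k\oplus[\epsilon_1]$. Then $\widehat A^k=0$,
so the DDGI exists. By Lemma \ref{split}(i), a realization would be
nilpotent and would have trace zero. The trace of $\widehat A$ is
$\epsilon_1$, so there is no realization.
\end{example}

For index two, one more order is enough.

\begin{theorem}\label{small}
A dual matrix of index one is realizable if and only if its DDGI exists. A
dual matrix of index two is realizable if and only if it extends to order
two.
\end{theorem}

\begin{proof}
The conditions are necessary. For index one, Lemma \ref{split}(i) gives
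$\widehat A=P(C\oplus0)P^{-1}$ over $R/\m^2$. Replacing $P$ and $C$ by
polynomial representatives gives a realization.

For index two, apply both parts of the lemma to an extension $M$ over
$R/\m^3$. This gives
\[
 M=P(C\oplus J_2\oplus\cdots\oplus J_2\oplus W)P^{-1},
 \qquad W\equiv0\pmod\m,\quad W^2=0.
\]
The quadratic part of $W^2$ is the square of the linear part $W_1$ of $W$.
So $W_1^2=0$ as a polynomial matrix. Replace $W$ by $W_1$, and replace $P$
and $C$ by polynomial representatives.
\end{proof}

\section{Universality for index at least three}\label{univ}

Fix $k\ge3$. A \emph{system} is a finite family $F$ of polynomials in
$\Q[t,y]$, where $t=(t_1,\dots,t_r)$ and $y$ is a tuple of unknowns. It is
\emph{solvable} if $F(t,y(t))=0$ for some real formal power series $y(t)$
with $y(0)=0$. Solvability modulo $(t)^N$ is defined in the same way. The
main result is the following.

\begin{theorem}\label{main}
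From a system $F$ with $F(0,0)=0$, a primitive recursive algorithm constructs
a dual matrix $\widehat A_F$ of index $k$, with rational entries, such that:
\begin{enumerate}
\item[(i)] the DDGI of $\widehat A_F$ exists;
\item[(ii)] if $F$ is solvable modulo $(t)^N$, then $\widehat A_F$ extends to
order $N$;
\item[(iii)] $\widehat A_F$ is realizable if and only if $F$ is solvable.
\end{enumerate}
\end{theorem}

The normalization $y(0)=0$ loses no generality. Given equations whose unknowns
may have constant terms, adjoin variables $t',t''$. Replace each unknown by
$y'/t'$, add the equation $t''y'=t'y''$, and clear denominators. The added
equation forces $t'$ to divide $y'$, and setting $t'=t''=0$ in the quotients
recovers a solution. Multiplying the equations by $t'$ ensures $F(0,0)=0$.

The proof has three parts. We first rewrite $F$ as $Y^2=Z^k$, for matrices
with a prescribed pattern of zeros. This equation is not homogeneous when
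$k\ge3$, so first-order data can force terms of higher order. We then attach
Koszul complexes in additional dual units. Finally we show that, because of
these complexes, every realization can be brought back to the prescribed
pattern.

\subsection{Points and lines}

Let $s,s'$ be new variables and put $T=(t,s,s')$.

\begin{lemma}\label{incidence}
From $F$ one can construct finite families of vectors $p_a,q_c\in\Q[t,y]^3$,
with no coordinate vanishing at the origin, a set of \emph{incident} pairs
$(a,c)$, and $r$ other \emph{marked} pairs, with these properties.
\begin{enumerate}
\item[(i)] The product $q_c\cdot p_a$ lies in the ideal $(F)$ for an incident
pair, and equals $t_j^{k-2}$ for the $j$th marked pair.
\item[(ii)] Suppose that $p'_a,q'_c\in\R[[T]]^3$ are congruent to $s\,p_a(0)$
and $s'q_c(0)$ modulo $(T)^2$. Suppose that $q'_c\cdot p'_a=0$ for incident
pairs, and that for the $j$th marked pair the initial form of
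$q'_c\cdot p'_a$ is a nonzero real multiple of $ss't_j^{k-2}$. Then $F$ is
solvable.
\end{enumerate}
\end{lemma}

\begin{proof}
Clear denominators and write each equation as $u=w$, where both sides are
built from $1,t,y$ by addition and multiplication. Let $\mathcal U$ consist
of $1$, the variables, the powers $t_j^{k-2}$, and all intermediate results
of these computations. Record each step as a relation $u+v=w$ or $uv=w$, and
each equation as a relation $1\cdot u=w$.

The family $(p_a)$ consists of the standard basis $\bo_1,\bo_2,\bo_3$, the
vector $\bo_4=(0,1,-1)$, the vectors
\[
 \mathbf f_u=(1,u,0),\qquad \mathbf g_u=(1,0,u),\qquad
 \mathbf h_u=(0,u,-1)\qquad(u\in\mathcal U),
\]
and a vector $\mathbf d=(1,u,v)$ for each relation $u+v=w$. The index $c$
runs over the triples
\begin{gather*}
 (\bo_2,\bo_3,\bo_4),\quad(\bo_1,\bo_2,\mathbf f_u),\quad
 (\bo_3,\bo_1,\mathbf g_u),\quad(\mathbf f_u,\bo_4,\mathbf g_u),\quad
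 (\bo_2,\bo_3,\mathbf h_u),\quad(\mathbf f_u,\mathbf g_1,\mathbf h_u),\\
 (\mathbf f_u,\bo_3,\mathbf d),\quad(\mathbf g_v,\bo_2,\mathbf d),\quad
 (\mathbf f_w,\bo_4,\mathbf d)\quad\text{for each relation }u+v=w,\\
 (\mathbf g_v,\mathbf h_u,\mathbf f_w)\quad\text{for each relation }uv=w.
\end{gather*}
Let $q_c$ be the cross product of the first two members of $c$. It is nonzero
at the origin. Declare $c$ incident with its three members. The $j$th marked
pair consists of $\mathbf f_u$ with $u=t_j^{k-2}$ and
$c_0=(\bo_3,\bo_1,\mathbf g_1)$. The determinant of each triple is $0$,
$\pm(u+v-w)$ or $\pm(uv-w)$, and $q_{c_0}=(0,1,0)$. This proves (i).

For (ii), observe from the list that each $a$ is incident with two triples
$c,c'$ for which $q_c(0)$ and $q_{c'}(0)$ are independent. So $p'_a$ is
parallel to $z=q'_c\times q'_{c'}$, whose lowest homogeneous part is a
nonzero multiple of $s'^2p_a(0)$. Choose $i$ with $p_{ai}(0)\ne0$. The series
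$p'_{ai}$ is prime, and comparison of initial forms shows that it does not
divide $z_i$. Since $p'_{aj}z_i=p'_{ai}z_j$, it divides every $p'_{aj}$.
Therefore
\[
 p'_a=\mu_a\tilde p_a,\qquad \mu_a\equiv s\pmod{(T)^2},\qquad
 \tilde p_a(0)=p_a(0).
\]
Each listed triple of the $\tilde p_a$ has determinant zero, because it is
orthogonal to $q'_c\ne0$.

Change basis by a matrix equal to the identity at the origin, and rescale the
vectors by units. In this way we give
$\tilde\bo_1,\dots,\tilde\bo_4,\tilde{\mathbf f}_1$ their original values and
obtain $\tilde{\mathbf f}_u=(1,u',0)$, where $u'(0)=u(0)$ and $1'=1$. The
determinants now give, in turn,
\[
 \tilde{\mathbf g}_u=(1,0,u'),\qquad \tilde{\mathbf h}_u=(0,u',-1),\qquad
 \tilde{\mathbf d}=(1,u',v'),
\]
and all the relations $u'+v'=w'$ and $u'v'=w'$. Hence $F(t',y')=0$.

In the dual basis $q'_{c_0}=(0,\mu',0)$, where $\mu'$ has linear part $s'$.
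The marked pairs therefore show that the initial form of $t'_j$ is a nonzero
multiple of $t_j$. Set $s=s'=0$ and invert the substitution $t\mapsto t'$.
This gives a solution of $F$.

Finally, apply a generic rational matrix to the $p_a$ and its inverse
transpose to the $q_c$. This preserves (i) and (ii), and makes all
coordinates nonzero at the origin.
\end{proof}

\subsection{Construction of the dual matrix}

We form a labelled directed graph in which each vertex $i$ has a height
$h_i$. Each $a$ is a vertex of height $0$, and each $c$ is a vertex of height
$2k$. Choose a nonzero integer $\kappa$ different from all the numbers
$q_c(0)\cdot p_a(0)$. Add the following vertices and edges.
\begin{enumerate}
\item Add three vertices $b_1,b_2,b_3$ of height $k$. For all $a,c,\nu$, add
edges $a\to b_\nu$ and $b_\nu\to c$ with labels $s\,p_{a\nu}$ and
$s'q_{c\nu}$.
\item For each pair $(a,c)$ that is neither incident nor marked, add two
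paths $a\to b\to c$ through two new vertices of height $k$. One has labels
$s$ and $s'(\kappa-q_c\cdot p_a)$. The other has labels $s$ and $-\kappa s'$.
\item For the $j$th marked pair $(a,c)$, add a path of $k$ edges from $a$ to
$c$ through new vertices of heights $2,4,\dots,2k-2$. Its labels are
$s,s',t_j,\dots,t_j$.
\end{enumerate}
The edges in 1 and 2 are \emph{long}, and those in 3 are \emph{short}. The
vertices added in 1 and 2 are \emph{odd}, and all others are \emph{even}.
Write $i\le j$ if there is a directed path, possibly empty, from $i$ to $j$.
We shall use three properties of the graph. An edge is the only path between
its ends. Comparable vertices of opposite parity are joined by a long edge.
If $i<j$, then $h_j-h_i\ge2$, with equality only for a short edge.

Substitute any series $y(t)$ with $y(0)=0$ into the labels. The label
$z_{ji}$ of $i\to j$ then has a nonzero linear part in $T$, which does not
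depend on $y(t)$.

Attach to each vertex $i$ a set $V_i$ of four new variables, and put
$E_i=\bigcup_{l\le i}V_l$. The dual units are the variables in $T$ and in all
the $V_i$, and $R$ is the corresponding power series ring. Let $x$ be one
more variable, and let $\n$ be the maximal ideal of $R[[x]]$.

Let $L_i$ be the exterior algebra over $R[[x]]$ on symbols $\xi_x$ and
$\xi_e$ $(e\in E_i)$, with unit $1_i$. Put $L=\bigoplus_iL_i$. The parity of
a basis vector $\xi_\sigma1_i$ is the parity of $i$ plus $|\sigma|$. Define
four operators on $L$:
\begin{itemize}
\item $d$ is the contraction with $d\xi_e=e$ and $d\xi_x=0$;
\item $\iota$ is the contraction with $\iota\xi_e=0$ and $\iota\xi_x=1$;
\item $\xi$ is left multiplication by $\xi_x$;
\item $\Gamma$ acts on $L_i$ as $1$ for even $i$ and as $-1$ for odd $i$.
\end{itemize}
The first three have square zero, $d$ anticommutes with $\iota$ and $\xi$,
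and $\iota\xi+\xi\iota=1$. Hence, for any $W$ commuting with all four,
\begin{equation}\label{theta}
 \Theta(W):=\Gamma\Big(d+(x-W)\iota+\sum_{\nu=0}^{k-1}x^{k-1-\nu}W^\nu\xi\Big)
 \qquad\text{satisfies}\qquad\Theta(W)^2=x^k-W^k.
\end{equation}

For each edge $i\to j$, multiply the inclusion $L_i\to L_j$ by $z_{ji}$. Let
$Y$ be the sum of these maps over long edges, and $Z$ their sum over short
edges. Both commute with $d,\iota,\xi$, and $YZ=ZY=0$. Also $Z$ commutes with
$\Gamma$, while $Y$ anticommutes with it. The odd operator $H=\Theta(Z)+Y$
therefore satisfies
\begin{equation}\label{square}
 H^2=x^k+Y^2-Z^k.
\end{equation}
By the choice of labels, $Y^2-Z^k$ can have nonzero blocks only at incident
pairs $(a,c)$. There the block is $ss'(q_c\cdot p_a)$ times the inclusion.

Let $P:L^{\mathrm{odd}}\to L^{\mathrm{even}}$ and
$Q:L^{\mathrm{even}}\to L^{\mathrm{odd}}$ be the two halves of $H$. After
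ordering the bases, $P$ is congruent modulo $\m$ to a square diagonal matrix.
Its entry in the row of $v$ is $\pm x^{n_v}$, with $n_v\in\{1,k-1\}$.
Successive division modulo the powers of $\m$ shows that
$\operatorname{coker}P$ is a free $R$-module with basis $x^\nu v$,
$0\le\nu<n_v$. Let $M$ be the matrix of multiplication by $x$ in this basis,
and define
\[
 \widehat A_F=(J_k\oplus M)\bmod\m^2.
\]
This dual matrix has rational entries and index $k$, and it does not depend
on $y(t)$. All steps of its construction are primitive recursive.

\subsection{Recovering the pattern of zeros}

We use two gradings, given by the following table.
\[
\begin{array}{c|cccccc}
 &x&e\in V_i&t_j,s,s'&\xi_x&\xi_e&1_i\\\hline
 \text{degree}&2&0&0&2-k&-k&h_i\\
 \text{weight}&2&k&2k&2-k&0&0
\end{array}
\]
A \emph{term} of an operator is a monomial $\mu$ times a matrix unit
$v\mapsto v'$. Its degree is $\deg\mu+\deg v'-\deg v$, and its weight is
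defined likewise. The operator $H$ is homogeneous of degree $k$. The operator
$H_0=\Theta(0)$ has both degree and weight $k$. Put
\[
 \partial\psi=H_0\psi-\psi H_0\quad(\psi\text{ even}),\qquad
 \partial\phi=H_0\phi+\phi H_0\quad(\phi\text{ odd}).
\]
Then $\partial^2=0$. A block $L_i\to L_j$ is \emph{forbidden} if
$i\not\le j$.

\begin{lemma}\label{cycles}
Let $\phi$ be odd and homogeneous of degree $\delta\le k$, with entries in
$\n^2$ and $\partial\phi=0$. If $\delta=k$, assume that all its nonzero
blocks are forbidden. Then
\[
 \phi=\partial\psi+\Gamma\Lambda(x^{k-2}\xi-\iota).
\]
Here $\psi$ is even with entries in $\n$, and $\Lambda$ acts on each $L_i$ as
a series $\lambda_i\in\m^2$ that does not involve $E_i$. Moreover,
$\Lambda=0$ unless $\delta=k-2$.
\end{lemma}

\begin{proof}
Since $H_0$ is block diagonal, we may treat one block $\phi:L_i\to L_j$. Let
$\pi:L_j\to R[[x]]/(x,E_j)$ take the coefficient of $1_j$. We have
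$\pi H_0=0$, and so $(\pi\phi)d=0$. If $\pi\phi(\xi_\sigma1_i)\ne0$, then
\begin{equation}\label{degree}
 \delta=h_j-h_i-\deg\xi_\sigma.
\end{equation}
We first reduce to the case $\pi\phi=0$.

Suppose that $i\not\le j$. For $|\sigma|\ge4$ the right side of
\eqref{degree} is at least $2k-2>k$. So $\pi\phi$ involves only exterior
degrees at most three. As $V_i\subseteq E_i\setminus E_j$, Theorem
\ref{koszul}(ii) gives $\pi\phi=\chi d$, where the entries of $\chi$ have no
constant term. Lift $\chi$ to an even map $\psi:L_i\to R[[x]]1_j$.
Subtracting $\pm\partial\psi$ makes $\pi\phi=0$.

Suppose that $i<j$, so that we may assume $\delta<k$. If $\sigma$ is empty,
then $i\to j$ is a long edge because $\phi$ is odd, and \eqref{degree} gives
$\delta=k$. Otherwise it gives $\delta\ge2+(k-2)$. Both are impossible, so
$\pi\phi=0$ already.

Suppose that $i=j$ and $\delta<k$. Then $|\sigma|$ is odd, and \eqref{degree}
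forces $\sigma=\{x\}$ and $\delta=k-2$. The operator
$\Gamma\lambda_i(x^{k-2}\xi-\iota)$ is annihilated by $\partial$. Subtracting
it, for a suitable $\lambda_i$, makes $\pi\phi=0$.

Now assume $\pi\phi=0$. Decompose $\phi$ by exterior degree in the target,
and let $\phi_\nu$ be its lowest nonzero part. If $\nu>0$, then
$\partial\phi=0$ gives $(d+x\iota)\phi_\nu=0$. If $\nu=0$, its values lie in
$(x,E_j)1_j$. In both cases Theorem \ref{koszul}(i) gives
$\phi_\nu=\Gamma(d+x\iota)\psi$, where $\psi$ is even, has entries in $\n$
and takes values in exterior degree $\nu+1$. Then $\phi-\partial\psi$ takes
values in exterior degrees greater than $\nu$. After finitely many
repetitions nothing remains.
\end{proof}

When $\phi$ is homogeneous for both gradings, we may choose $\psi$ and
$\Lambda$ homogeneous by taking components. The next lemma is the key step.

\begin{lemma}\label{normal}
Suppose that an odd operator $H'$ satisfies $H'^2=x^k$ and
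$H'\equiv H\pmod{\m^2R[[x]]}$. Then there is an odd operator $H''$,
homogeneous of degree $k$ and with zero forbidden blocks, such that
$H''^2=x^k$ and $H''\equiv H\pmod{\n^2}$.
\end{lemma}

\begin{proof}
The entries of $H'-H_0$ lie in the ideal generated by $T$ and $\m^2$. Hence
all its terms have weight at least $2k+(2-k)>k$. We repeatedly replace $H'$
by $(1+\psi)H'(1+\psi)^{-1}$, where $\psi$ is even, has positive weight and
has entries in $\n$. This preserves the inequality on weights, the equation
$H'^2=x^k$ and the congruence with $H$ modulo $\n^2$. In particular, terms of
degree less than $k$ and terms in forbidden blocks always lie in $\n^2$.

\emph{Step 1: terms of degree less than $k$.}
Write the weight and degree of a term as $k+\alpha$ and $k-\beta$. The terms
of $H'-H_0$ have $\alpha\ge1$. The integer $\beta$ has a fixed upper bound,
because no variable has negative degree. If there are terms with $\beta>0$,
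let $\theta$ be the least value of $\alpha/\beta$ among them. Every term then
satisfies $\alpha\ge\theta\beta$. Let $H_*$ be the sum of the terms for which
equality holds. Taking the lowest part of $H'^2=x^k$ with respect to
$\alpha-\theta\beta$ gives
\[
 H_*^2=x^k,\qquad H_*=H_0+\phi_1+\phi_2+\cdots,
\]
where the subscript is $\beta$ and the sum is finite.

We show that $H_*$ can be conjugated to $H_0$. Each $\psi$ used will have
weight $\theta\beta$ and degree $-\beta$ for some $\beta>0$. Such a
conjugation preserves the strict inequality for the terms outside $H_*$. It
changes $H_*$ by $-\partial\psi$ and by terms with larger $\beta$.

First, $\partial\phi_1=0$, so Lemma \ref{cycles} lets us remove $\phi_1$.
Then $\partial\phi_2=0$, and the lemma lets us arrange that
$\phi_2=\Gamma\Lambda(x^{k-2}\xi-\iota)$. This is the part of
$\Theta(\Lambda)$ linear in $\Lambda$, and all terms of $\Theta(\Lambda)$
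satisfy $\alpha=\theta\beta$. Thus $H_*=\Theta(\Lambda)+\tau$, where $\tau$
has entries in $\n^2$ and involves only $\beta\ge3$. By \eqref{theta},
\begin{equation}\label{obstruction}
 \Theta(\Lambda)\tau+\tau\Theta(\Lambda)+\tau^2=\Lambda^k.
\end{equation}
The right side has degree zero. If the least $\beta$ occurring in $\tau$ is
smaller than $2k$, the part of \eqref{obstruction} of degree $2k-\beta$ says
that $\partial\tau_\beta=0$. Lemma \ref{cycles} then lets us remove
$\tau_\beta$.

Once all $\beta<2k$ have been removed, \eqref{obstruction} gives
$\partial\tau_{2k}=\Lambda^k$. The entries of $H_0$ on $L_i$ lie in
$(x,E_i)$, so $\lambda_i^k\in(x,E_i)$. Since $\lambda_i$ involves none of
these variables, $\Lambda=0$. The same argument now removes the remaining
$\tau_\beta$.

This procedure strictly increases $\theta$, unless no term with $\beta>0$
remains. The possible values of $\theta$ have bounded denominators, and the
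operators $\psi$ have weight at least $\theta$. So the conjugations either
stop or converge. In the limit all terms have degree at least $k$. Replace
$H'$ by its part of degree $k$. This part still has square $x^k$ and is
congruent to $H$ modulo $\n^2$.

\emph{Step 2: forbidden blocks.}
Let $\phi$ be the part of least weight in the forbidden blocks of $H'$.
Operators with zero forbidden blocks form an algebra. So the part of least
weight in the forbidden blocks of $H'^2=x^k$ gives $\partial\phi=0$. By Lemma
\ref{cycles}, $\phi=\partial\psi$ with $\psi$ of degree zero. Conjugation by
$1+\psi$ removes $\phi$ and otherwise changes only terms of greater weight.
Repeating this and passing to the limit gives $H''$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
By \eqref{square}, $H^2\equiv x^k\pmod{\m^2}$. Hence $\widehat A_F^{\,k}=0$,
and the DDGI exists. If $y(t)$ solves $F$ modulo $(t)^N$, then
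$PQ\equiv x^k\pmod{\m^{N+2}}$, and so $M^k\equiv0\pmod{\m^{N+2}}$. This
proves (i) and (ii). Together with Theorem \ref{artin}, it also shows that
$\widehat A_F$ is realizable when $F$ is solvable.

Conversely, let $\widehat A_F$ be realizable, and form $H$ with $y(t)=0$. The
real part of $\widehat A_F$ is nilpotent. By Lemma \ref{split}(i), the $k$th
power of a realization is therefore zero. Apply Lemma \ref{split}(ii) to a
cyclic vector of $J_k$ and pass to the quotient. This gives a matrix $M'$
over $R$ with $M'^k=0$ and $M'\equiv M\pmod{\m^2}$.

\emph{Passing to a factorization.}
Let $x$ act through $M'$ on the free $R$-module underlying
$\operatorname{coker}P$. Map $L^{\mathrm{even}}$ to this module by sending
each basis vector to its class. Modulo $\m^2$ this is the original quotient
map, so it is onto. Let $K$ be its kernel. The target is $R$-free, so
$K/\m^2K$ is the image of $P$ modulo $\m^2$. Lift the columns of $P$ to $K$.
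The resulting matrix $P'\equiv P\pmod{\m^2}$ has image $K$, by Nakayama's
lemma.

Since $M'^k=0$, there is a matrix $Q'$ with $P'Q'=x^k$. These are square
matrices over a domain, so also $Q'P'=x^k$. Modulo $\m^2$ we have
$x^kQ'\equiv QPQ'\equiv x^kQ$, and hence $Q'\equiv Q$. Thus $P'$ and $Q'$
form an operator $H'$ to which Lemma \ref{normal} applies. Let $H''$ be the
operator it provides.

\emph{Reading the rows of $H''$.}
By homogeneity, each entry of $H''$ is an element of $R$ times a power of
$x$. We may therefore put $x=1$. Write $[v,v']\in R$ for the resulting
coefficient of $v'$ in $H''v$. It vanishes unless $\deg v'\le\deg v+k$, the
parities are opposite, and the block is not forbidden.

If $[\xi_\sigma1_i,1_j]\ne0$, then $\deg\xi_\sigma\ge h_j-h_i-k\ge-k$. Since
$k\ge3$, this forces $|\sigma|\le1$. The properties of the graph leave only
the following entries:
\begin{align*}
 e^{(j)}&=[\xi_e1_j,1_j]\quad(e\in E_j),&
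 u_j&=[\xi_x1_j,1_j],\\
 z'_{ji}&=[1_i,1_j]\quad(i\to j\text{ long}),&
 z'_{ji}&=-[\xi_x1_i,1_j]\quad(i\to j\text{ short}).
\end{align*}
Here $u_j$ is a unit, while $e^{(j)}\equiv\pm e$ and $z'_{ji}\equiv z_{ji}$
modulo $\m^2$. The ideal $I_j=(e^{(j)}:e\in E_j)$ is prime and contains no
$z'_{ji}$. For every basis vector $v$, the coefficient of $1_j$ in $H''^2v$
gives
\begin{equation}\label{row}
 u_j[v,\xi_x1_j]-\sum_{i\to j\text{ short}}z'_{ji}[v,\xi_x1_i]
 +\sum_{i\to j\text{ long}}z'_{ji}[v,1_i]\equiv
 \begin{cases}1,&v=1_j,\\0,&v\ne1_j,\end{cases}
 \pmod{I_j}.
\end{equation}

We claim that $I_i\subseteq I_j$ for every edge $i\to j$. Put $v_0=1_i$ if
the edge is long, and $v_0=\xi_x1_i$ if it is short. For $e\in E_i$, let
$v=\xi_ev_0$ and $\tilde e=[v,v_0]$. Then $\tilde e\in I_i$. For a long edge
this holds by definition, and for a short edge it is \eqref{row} at the
vertex $i$. Since $\tilde e\equiv\pm e\pmod{\m^2}$, these elements generate
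$I_i$.

Now use \eqref{row} at $j$. Its first term vanishes because
$\deg(\xi_x1_j)=\deg v+k+2$. In the sums only the edge $i\to j$ contributes,
since it is the only path from $i$ to $j$. So $z'_{ji}\tilde e\in I_j$, and
therefore $\tilde e\in I_j$. This proves the claim.

Let $\mathfrak p$ be generated by all $e^{(l)}$ with $e\in V_l$, as $l$ runs
over the vertices. By the claim, those with $l\le j$ lie in $I_j$, and their
linear parts show that they generate it. Hence $I_j\subseteq\mathfrak p$ for
every $j$. Moreover $R/\mathfrak p=\R[[T]]$, and each $e$ maps into $(T)^2$.
All the congruences \eqref{row} become equations in $\R[[T]]$.

\emph{Recovering a solution.}
In $\R[[T]]^3$ put $p'_a=(z'_{b_\nu a})_\nu$ and $q'_c=(z'_{cb_\nu})_\nu$.
Take $v=1_a$ and $j=c$ in \eqref{row}. The first term vanishes by degree. For
an incident pair, all paths from $a$ to $c$ pass through $b_1,b_2,b_3$, so
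$q'_c\cdot p'_a=0$.

For a marked pair, let $a=i_0\to i_1\to\cdots\to i_k=c$ be its path of short
edges, and put $\gamma_\nu=[1_a,\xi_x1_{i_\nu}]$. Applying \eqref{row} along
this path gives
\[
 u_a\gamma_0=1,\qquad
 u_{i_\nu}\gamma_\nu=z'_{i_\nu i_{\nu-1}}\gamma_{\nu-1}\quad(0<\nu<k),\qquad
 q'_c\cdot p'_a=z'_{i_ki_{k-1}}\gamma_{k-1}.
\]
So $q'_c\cdot p'_a$ is a unit times the product of the $z'$ along the path.
For the $j$th marked pair its initial form is a nonzero multiple of
$ss't_j^{k-2}$. By Lemma \ref{incidence}(ii), $F$ is solvable.
\end{proof}

\section{Lower bounds for the order and for algorithms}\label{lower}

In this section we construct systems to which Theorem \ref{main} will be
applied. Define
\[
 f_1(d)=2d,\qquad f_{\ell+1}(d)=2^{f_\ell^{\circ d}(1)},\qquad
 \Ack(\ell)=f_\ell(\ell),
\]
where $f^{\circ d}$ is the $d$th iterate of $f$. Without the exponentiation
this is the usual Ackermann recursion. Hence $\Ack$ eventually exceeds every
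primitive recursive function.

A \emph{block} is a tuple $\bx=(x_1,x_2,x_3,x_4)$ of variables. Put
$\bx^{[d]}=(x_1^d,x_2^d,x_3^d)$. A triple of series is
\emph{$\bx$-standard} if it becomes $\bx^{[d]}$, for some $d\ge1$, when all
variables outside $\bx$ are set to zero.

Let $t$ be a possibly empty tuple of variables. Let $G(\sigma,\sigma',\eta)$
be a finite family of polynomials over $\Q[t]$, and let $\sigma_0$ be a tuple
over $\Q[t]$. A \emph{run} of length $d\ge1$ is a sequence
$\sigma_0,\dots,\sigma_d$ of tuples over $\R[[t]]$ such that each equation
$G(\sigma_{j-1},\sigma_j,\eta_j)=0$ has a solution $\eta_j$ over $\R[[t]]$.
The next lemma describes runs of all lengths by one family of equations.

\begin{lemma}\label{iteration}
Given $G$, $\sigma_0$ and a new block $\bx$, one can construct polynomial
equations $G^*(g,h,\zeta)=0$ over $\Q[t,\bx]$ with these properties.
\begin{enumerate}
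\item[(i)] If a solution over $\R[[t,\bx]]$ has $g$ $\bx$-standard, then
$h|_{\bx=0}$ is the last member of a run.
\item[(ii)] If $h$ is the last member of a run of length $d$, there is a
solution with $g=\bx^{[d]}$ and $\zeta(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f^+(u)=f(u+1)$. For $h$ over $\R[[t]]$, consider the following
equations in unknowns $\omega,\gamma,\eta,c_1,\dots,c_5$ over $\R[u][[t]]$,
where $\omega$ is scalar:
\begin{equation}\label{difference}
\begin{gathered}
 \omega=1+uc_1=(u-1)c_2,\qquad\gamma=\sigma_0+(u-1)c_3,\\
 G(\gamma,\gamma^+,\eta)=\omega c_4,\qquad
 \omega^+(\gamma^+-h)=\omega c_5.
\end{gathered}
\end{equation}
In a solution, $\omega|_{t=0}$ is a nonzero polynomial and $\omega(1)=0$. So
there is a least $d\ge1$ with $\omega(d+1)\ne0$. Evaluation at $u=1,\dots,d$
shows that $\gamma(1),\dots,\gamma(d+1)$ is a run ending in $h$.

Conversely, given a run of length $d$ ending in $h$, put
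$\omega=\prod_{j=1}^d(1-u/j)$. Interpolate $\gamma(j+1)=\sigma_j$ and
$\eta(j)=\eta_j$. This solves \eqref{difference} by polynomials in $u$ of
degree at most $\delta d$, where $\delta=\max(2,\deg G)$.

We now turn \eqref{difference} into polynomial equations. Treat $\omega^+$ and
$\gamma^+$ as separate unknowns, and let $\Delta=x_1x_4-x_2x_3$. For each
scalar unknown $f$, introduce $a_f,a'_f$ and require
\begin{equation}\label{first}
 a_fg_3^\delta\equiv a'_fg_1^\delta\pmod\Delta.
\end{equation}
Substitute $f=a_f/g_1^\delta$ and $u=x_2/x_1$ in \eqref{difference}, and
clear denominators. When $f$ is $\omega$ or a component of $\gamma$,
introduce also $b_f,b'_f$ and require
\begin{equation}\label{second}
\begin{gathered}
 b_fg_2^\delta\equiv b'_fg_1^\delta\pmod\Delta,\\
 b_f\equiv a_f\pmod{x_3-x_2},\qquad
 b_f\equiv a_{f^+}\pmod{x_3-x_2-x_1}.
\end{gathered}
\end{equation}
Write each congruence as an equation with an unknown multiplier. These
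equations form $G^*$, and $\zeta$ lists all unknowns other than $g$ and $h$.

For (ii), take
\[
 a_f=x_1^{\delta d}f(x_2/x_1),\quad a'_f=x_3^{\delta d}f(x_4/x_3),\quad
 b_f=x_1^{\delta d}f(x_3/x_1),\quad b'_f=x_2^{\delta d}f(x_4/x_2).
\]
All the equations hold. These unknowns and the multipliers are forms of
positive degree in $\bx$.

For (i), substitute $\bx=(\rho,\rho u,\rho v,\rho uv)$, which sends $\Delta$
to zero. All series then lie in both of the subrings
\[
 U=\R[u][[t,\rho,\rho v]],\qquad V=\R[v][[t,\rho,\rho u]]
\]
of the domain $\R[u,v][[t,\rho]]$. Let $g|_{t=0}=\bx^{[d]}$. In $U$, give $u$
weight zero, $\rho$ and $\rho v$ weight one, and each $t_j$ weight $d+1$. The
initial forms of $g_1^\delta$ and $g_3^\delta$ are then $\rho^{\delta d}$ and
$(\rho v)^{\delta d}$, which are powers of distinct variables of $U$.

By \eqref{first}, $\rho^{\delta d}$ divides the initial form of $a_f$.
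Subtract the corresponding multiple of $(g_1^\delta,g_3^\delta)$ from
$(a_f,a'_f)$ and repeat. This gives $a_f=g_1^\delta\varphi_f$ with
$\varphi_f\in U$. In the same way, $b_f=g_1^\delta\chi_f$ with $\chi_f\in V$.

The series $g_1$ stays nonzero under $v=u$ and under $v=u+1$. So
\eqref{second} gives $\chi_f=\varphi_f$ at $v=u$, and $\chi_f=\varphi_{f^+}$
at $v=u+1$. At $\rho=0$, elements of $U$ do not involve $v$, and elements of
$V$ do not involve $u$. It follows that $\varphi_{f^+}|_{\rho=0}$ is the
shift of $\varphi_f|_{\rho=0}$. Cancel the cleared denominators and put
$\rho=0$. We obtain a solution of \eqref{difference} with $h|_{\bx=0}$ in
place of $h$.
\end{proof}

An \emph{$f$-amplifier} from a block $\bx$ to a block $\bx'$ is a finite
family of equations $G(g,h,\zeta)=0$, with rational polynomial coefficients,
that has two properties. First, in every power series solution with $g$
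$\bx$-standard, $h$ is $\bx'$-standard. Second, for each $d\ge1$ there is a
solution with $g=\bx^{[d]}$, $h=(\bx')^{[f(d)]}$ and $\zeta(0)=0$. Both
properties persist when variables are adjoined, since the new variables can
be set to zero. Amplifiers can therefore be composed.

\begin{lemma}\label{amplifier}
A primitive recursive algorithm constructs from $\ell$ an $f_\ell$-amplifier
from a block to itself.
\end{lemma}

\begin{proof}
For $\ell=1$, use $h_i=g_i^2$. Suppose that we have an $f_\ell$-amplifier
from $\bx$ to $\bx$. Apply Lemma \ref{iteration} to it, with
$\sigma_0=\bx^{[1]}$ and a new block $\bx'$. Every member of a run is
$\bx$-standard. So we obtain an amplifier from $\bx'$ to $\bx$ for the
function $d\mapsto f_\ell^{\circ d}(1)$.

Apply the same lemma to the equations $h_i=g_i^2$ over $\R[[\bx']]$, now with
$\bx$ as the new block. This gives an amplifier from $\bx$ to $\bx'$ for
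$d\mapsto2^d$. The composite is an $f_{\ell+1}$-amplifier from $\bx'$ to
itself.
\end{proof}

We can now show that Theorem \ref{small} has no analogue with a primitive
recursive order bound for any larger index.

\begin{theorem}\label{bounds}
Fix $k\ge3$.
\begin{enumerate}
\item[(i)] A primitive recursive algorithm constructs from $\ell$ a rational
dual matrix of index $k$ that has a DDGI, extends to order $\Ack(\ell)$, and
is not realizable.
\item[(ii)] There is no primitive recursive function $N(n,m)$ such that every
$n\times n$ dual matrix of index $k$ with $m$ dual units that extends to order
$N(n,m)$ is realizable.
\item[(iii)] Realizability of rational dual matrices of index $k$, with $n$
and $m$ part of the input, is decidable but not primitive recursive.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Substitute $g=\bx^{[\ell]}$ and $h=0$ in an $f_\ell$-amplifier from $\bx$
to itself. The resulting system $F$ is not solvable, because $0$ is not
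standard. The amplifier has a solution with $h=\bx^{[\Ack(\ell)]}$, and this
solves $F$ modulo the $\Ack(\ell)$th power of the maximal ideal. In
particular $F(0,0)=0$. Apply Theorem \ref{main}.

(ii) For the matrices in (i), $n$ and $m$ are primitive recursive functions
of $\ell$. So $N(n,m)<\Ack(\ell)$ for large $\ell$, which contradicts (i).

(iii) By Theorem \ref{artin}, it suffices to test extension to one computable
order. This asks whether finitely many rational polynomial equations have a
real solution, which is decidable \cite{Ta}.

For the lower bound, use deterministic counter machines that clear their
counters before accepting and then stay in the accepting configuration. A
configuration consists of the instruction number and the counter values. One
step is described by polynomial equations $G(\sigma,\sigma',\eta)=0$ over
$\R$: a test $c\ne0$ is written as $c\eta=1$, and finitely many alternatives
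are combined by taking products. Runs from an initial configuration are then
the computations of the machine.

Take a standard enumeration $\mathcal M_1,\mathcal M_2,\dots$ in which every
machine occurs infinitely often. Apply Lemma \ref{iteration}, with $t$ empty,
to $\mathcal M_\ell$ on input $\ell$, and let $h$ be the accepting
configuration. Let $g$ be the output of an $f_\ell$-amplifier from $\bx$ to
itself with input $\bx^{[\ell]}$. This gives a system $F_\ell$, primitive
recursive in $\ell$, such that
\[
 \mathcal M_\ell\text{ accepts $\ell$ within $\Ack(\ell)$ steps}
 \ \Longrightarrow\ F_\ell\text{ is solvable}
 \ \Longrightarrow\ \mathcal M_\ell\text{ accepts }\ell.
\]

Suppose that realizability were primitive recursive. Then so would be the set
$\Sigma$ of those $\ell$ for which $F_\ell$ is not solvable: check whether
$F_\ell(0,0)=0$, and if so use Theorem \ref{main}. Some machine would accept
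exactly $\Sigma$, within a primitive recursive number of steps. Choose an
index $\ell$ of this machine so large that its running time on $\ell$ is less
than $\Ack(\ell)$. The two implications then say that $\ell\in\Sigma$ if and
only if $F_\ell$ is solvable. This contradicts the definition of $\Sigma$.
\end{proof}

\section{Conclusion}

For dual matrices of arbitrary size and with arbitrarily many dual units, we
have shown the following.
\begin{itemize}
\item For index one, the rank test of Theorem \ref{test} also decides
realizability.
\item For index two, realizability is decided at order two, and order one is
not enough.
\item For each index $k\ge3$, solvability of rational polynomial systems in
real power series reduces to the realizability of one dual matrix.
\item For each such $k$, there is neither a primitive recursive bound on the
deciding order nor a primitive recursive test.
\end{itemize}

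\end{document}
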